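\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Distributed Testing in Sparse Gaussian Regression:\\ Efficiency Bounds for Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divide and conquer tests of one coefficient in an $s$-sparse regression remain valid with $k=o(\sqrt n/(s\log d))$ machines. We study how powerful such tests can be in that range. We assume a Gaussian design with eigenvalues bounded above and below, Gaussian noise of known variance, $d\ge n$ and $s\to\infty$, and consider local alternatives with at most $s/2$ nonzero nuisance coefficients. Let $J(q)$ be the residual variance of the tested covariate after its best regression on $q$ others. Any interactive test using $o(s)$ bits per machine has information at most $J(q)$ for every $q=o(ks^2/\log(ks))$. The logarithm can be removed for budgets $O(se^{-\sqrt{\log(ks)}})$. Conversely, if $s\log^2d=O(\sqrt{n/k})$, one rounded number per machine attains $J(q)$ for any $q\gg ks^2$. With $s\,\mathrm{polylog}(d)$ bits per machine on average, three rounds attain $J(q)$ for any $q\gg s^2\log d$. Neither test needs the design covariance. On an explicit design, short messages lose an arbitrarily large constant factor of efficiency against the best full sample test, and the budget that removes the loss is $s$ bits per machine up to logarithmic factors.
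\end{abstract}

\section{Introduction}

Large datasets are often held in pieces, and pooling the pieces can cost more than analyzing them. The divide and conquer (DC) approach leaves $n$ observations on $k$ machines, reduces each subsample to a short summary, and combines the summaries. For hypothesis testing, the price of this reduction is measured by relative efficiency. Constants matter here, because a test with half the information needs twice the data.

\citet{BFLLZ} developed DC Wald and score tests for one coefficient of an $s$-sparse regression with $d$ covariates. In the linear model their Wald test averages one standardized number from each machine. They show that it has the same null limit as the full sample statistic when $k=o(\sqrt n/(s\log d))$, and conclude that splitting costs no efficiency in this range. The benchmark in that comparison is one particular statistic. Two questions remain. Can messages of similar length give a more powerful test? Can they match the \emph{best} full sample test?

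We answer both questions in the same range of $k$, for a well conditioned Gaussian design, Gaussian noise of known variance, $d\ge n$ and $s\to\infty$. The answers involve the residual variance $J(q)$ of the tested covariate after its best regression on $q$ other covariates. This function decreases from the information available when the nuisance parameter is known to the classical partial information.

Our main result is that a test with short messages must pay for about $ks^2$ nuisance covariates, although only $s$ are active. With $o(s)$ bits per machine and any number of rounds, its information at alternatives with $s/2$-sparse nuisance is at most $J(q)$ for every $q=o(ks^2/\log(ks))$. A somewhat smaller budget gives the same bound for every $q=o(ks^2)$. The scale $ks^2$ is sharp: if $s\log^2d=O(\sqrt{n/k})$, a corrected Wald statistic, still with one number per machine, attains $J(q)$ for any $q\gg ks^2$. The budget $s$ is sharp up to logarithms: with $s\,\mathrm{polylog}(d)$ bits per machine, an interactive test attains $J(q)$ for any $q\gg s^2\log d$, a scale that no longer involves $k$.

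An explicit design shows what this means. Under the conditions above, if $k\to\infty$, however slowly, every test with $s^{1-\epsilon}$ bits per machine can be less efficient than a full sample test by any prescribed constant factor. For other values of the design parameters, the corrected statistic improves on the Wald test of \citet{BFLLZ} by the same factor.

The cause of the loss is that short messages cannot exploit the fact that all machines share one nuisance vector. For a suitable prior, we show that the transcript has nearly the same law whether the sparse nuisance is drawn once or drawn afresh on each machine. Independent draws, in turn, imitate a fixed nuisance with nearly $ks^2$ nonzero entries.

The debiased estimators on which these tests rest are due to \citet{ZZ}, \citet{vdGBRD} and \citet{JM}. Related distributed procedures appear in \citet{LLST}, \citet{JLY} and \citet{FN}. The closest work on efficiency is that of \citet{JvdG} and \citet{vdG}. They treat a single sample, derive lower bounds from submodels with $O(s)$ covariates, and show that the classical variance can be beaten when the precision matrix is not sparse. The single sample scale $s^2$ is familiar from sparse detection and linear functionals \citep{Baraud,CCT,XH}. What we add is the factor $k$, the budget at which it appears and disappears, and the corresponding tests. Communication lower bounds such as those of \citet{ZDJW}, \citet{BGMNW}, \citet{ACST} and \citet{SVZ} concern rates for estimating or detecting a whole vector. In our problem the rate $n^{-1/2}$ is cheap to attain, and the constraint affects only the constant. \citet{RN} and \citet{DS} find constant losses for averaging when $d$ is proportional to $n/k$, whereas our bound covers all protocols.

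Section~\ref{sec:back} fixes the model and the communication scheme. Section~\ref{sec:lower} states the lower bound and Section~\ref{sec:upper} constructs the two tests. Section~\ref{sec:example} works out the explicit design, and Section~\ref{sec:disc} lists what remains open. The theorems are proved in Section~\ref{sec:proofs} and the auxiliary lemmas in the appendix.

\section{Background and Notation}\label{sec:back}

\subsection{Generic Notation}

We write $\|x\|_0$ for the number of nonzero entries of $x$, and $e_1,\dots,e_d$ for the standard basis. For a matrix $A$, $A_i$ is a column, $A_Q$ is the submatrix of columns in $Q$, $\|A\|_\op$ is the spectral norm and $\|A\|_{\max}$ is the largest absolute entry. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Total variation distance and Kullback--Leibler divergence are $\TV$ and $\KL$. Limits are taken as $n\to\infty$, and $a\ll b$ means $a=o(b)$. Quantities may depend on $n$ unless they are called fixed. The constants $c,C>0$ do not depend on $n$, $\beta$ or $\Sigma$.

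\subsection{Testing and Communication Framework}

The observations are split evenly among $k$ machines, with $n_k=n/k$ on each.

\begin{condition}\label{con:model}
The observations are i.i.d.\ copies of $(x,y)$, where $y=x^T\beta+\eps$, and $x\sim N(0,\Sigma)$ and $\eps\sim N(0,1)$ are independent. The eigenvalues of $\Sigma\in\RR^{d\times d}$ lie in $[1/K,K]$ for a fixed $K\ge1$.
\end{condition}

\begin{condition}\label{con:scale}
We have $d\ge n$, $s\to\infty$ and $k=o(\sqrt n/(s\log d))$. The last requirement is equivalent to $ks^2\log^2d=o(n_k)$.
\end{condition}

\begin{definition}
Let $B\ge1$. In a \emph{$B$-bit protocol}, the machines write at most $kB$ bits in total on a public board. The board and the public randomness determine who writes next and when to stop. Each bit is a measurable function of the board, the public randomness, and the writer's subsample and private randomness. The transcript $\Pi$ consists of the final board and the public randomness, and its law is $\PP_\beta^\Pi$. A \emph{$B$-bit test} is a function of $\Pi$.
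\end{definition}

Thus $B$ is the average budget per machine, and neither computation nor the number of rounds is restricted.

For a given coordinate $v$, we test $H_0:\beta_v=0$ against $\beta_v>0$. Fix $\alpha\in(0,1)$. A test $\varphi$ has \emph{asymptotic level} $\alpha$ if $\sup\{\EE_\beta\varphi:\|\beta\|_0\le s,\ \beta_v=0\}\le\alpha+o(1)$. We evaluate power at the local alternatives
\begin{equation}\label{eq:alt}
\beta=\beta^0+hn^{-1/2}e_v,\qquad \beta^0_v=0,\quad\|\beta^0\|_0\le s/2,\quad h>0\text{ fixed}.
\end{equation}
A test of asymptotic level $\alpha$ \emph{attains information} $J$ if its power along every such sequence is at least $\Phi(h\sqrt J-z_\alpha)-o(1)$. It \emph{has information at most} $J$ if its power along every such sequence is at most $\Phi(h\sqrt J-z_\alpha)+o(1)$. Finally, for real $q\ge0$, define
\begin{equation}\label{eq:J}
J(q)=\min\bigl\{\Var(x_v\mid x_Q):\ v\notin Q,\ |Q|\le q\bigr\}.
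\end{equation}
With $\Theta=\Sigma^{-1}$, this function is nonincreasing from $J(0)=\Sigma_{vv}$ to $J(d-1)=1/\Theta_{vv}$.

\section{Limits of Divide and Conquer Hypothesis Tests}\label{sec:lower}

The lower bound holds under either of two relations between the budget $B$ and a number $q\ge1$ of covariates.

\begin{condition}\label{con:budget}
One of the following holds:
\[
\text{(a)}\ \ B=o(s)\text{ and }q=o\Bigl(\frac{ks^2}{\log(ks)}\Bigr);\qquad
\text{(b)}\ \ B=O\bigl(se^{-\sqrt{\log(ks)}}\bigr)\text{ and }q=o(ks^2).
\]
\end{condition}

The first theorem says that, for short messages, any local perturbation of $q$ coordinates can be imitated by a random perturbation of $s/2$ coordinates.

\begin{theorem}\label{thm:mimic}
Assume Conditions~\ref{con:model}, \ref{con:scale} and \ref{con:budget}. Let $u\in\RR^d$ satisfy $\|u\|_0\le q$ and $\|u\|_2\le R$ for a fixed $R>0$. There is a random vector $\Delta$ with $\supp\Delta\subseteq\supp u$ and $\|\Delta\|_0\le s/2$ such that
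\[
\TV\Bigl(\PP^\Pi_{\beta^0+u/\sqrt n},\ \EE_\Delta\PP^\Pi_{\beta^0+\Delta}\Bigr)\to0,
\]
uniformly over $\beta^0\in\RR^d$ and over all $B$-bit protocols.
\end{theorem}

A test that is valid for sparse nuisance parameters is therefore forced to be valid for much denser ones. This limits its power.

\begin{theorem}\label{thm:lower}
Assume Conditions~\ref{con:model}, \ref{con:scale} and \ref{con:budget}. Every $B$-bit test of asymptotic level $\alpha$ has information at most $J(q)$. This holds even if the test is designed with knowledge of $\Sigma$ and of the alternative \eqref{eq:alt}.
\end{theorem}

\begin{remark}
Suppose that row $v$ of $\Theta$ has $s_1$ nonzero entries and that Condition~\ref{con:budget} holds with $q=s_1$. Then $J(q)=1/\Theta_{vv}$, so short messages cannot improve on the usual variance $\Theta_{vv}$ of the debiased estimator. This allows $s_1$ to be nearly $ks^2$, whereas an argument based on an $s$-sparse least favorable direction needs $s_1\le s$.
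\end{remark}

\section{Attainable Efficiency of Distributed Tests}\label{sec:upper}

Both tests below may use $s$, $q$ and $K$, but not $\Sigma$. They share one convex program. Given $N$ observations $(X,Y)$, put $A=X/\sqrt N$ and $\vartheta=C_0\sqrt{\log d/N}$, where $C_0\ge K$ is a sufficiently large constant. Solve, over $b\in\RR^N$ and $w\in\RR^d$,
\begin{equation}\label{eq:prog}
\text{minimize }\|b\|_2\quad\text{subject to}\quad
\|A^Tb-e_v-w\|_\infty\le\vartheta,\quad\|w\|_\infty\le K/\sqrt q,\quad\|w\|_2\le K.
\end{equation}
Setting $w=0$ gives the program of \citet{JM}. The vector $w$ lowers the variance by leaving weak correlations with the nuisance covariates in place, an idea also used by \citet{vdG}. It creates a bias that averaging does not reduce, and the two tests differ in how they remove that bias. Solutions of our programs are selected measurably as functions of $A$. A machine that meets an infeasible program reports zero.

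\subsection{A Wald Type Test with One Number per Machine}\label{sec:wald}

Let $q\gg ks^2$. We may assume $q\le n_k/\log^2d$, since lowering $q$ to this value preserves $q\gg ks^2$ and cannot decrease $J(q)$. Put $\rho=s\sqrt{k/q}$, which tends to zero, and $t=\rho^{-1/2}$. Define
\[
\psi(z)=z-\frac{\max\{-t,\min\{z,t\}\}}{2\Phi(t)-1}.
\]
This is soft thresholding, adjusted so that $\EE\psi'(Z)=0$ for $Z\sim N(0,1)$. Estimating a sparse linear functional by thresholding follows \citet{CCT}, and the adjustment resembles the divergence free denoisers of \citet{MP}. Here it prevents small biases in many null coordinates from adding up.

Machine $j$ computes the LASSO on $\lceil\rho^{1/3}n_k\rceil$ of its observations and keeps the $s$ largest entries in absolute value. Call the result $\widehat\beta$. On its remaining $N$ observations $(X,Y)$, it solves \eqref{eq:prog}, sets $Q=\{i:|w_i|>\vartheta\}$, and finds a matrix $M$ with columns $M_i\in\RR^N$, $i\in Q$, such that
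\begin{equation}\label{eq:prog2}
\max_{i\in Q}\|A^TM_i-e_i\|_\infty\le\vartheta,\qquad\|M\|_\op\le4\sqrt K.
\end{equation}
With $\widehat\eps=Y-X\widehat\beta$ and $\sigma_i=\|M_i\|_2$, it forms
\begin{equation}\label{eq:Sj}
F=\sum_{i\in Q}w_i\sigma_i\,\psi\Bigl(\frac{M_i^T\widehat\eps}{\sigma_i}\Bigr),\qquad
S_j=\frac{\sqrt N\,\widehat\beta_v+b^T\widehat\eps-F}{\|b\|_2}.
\end{equation}
It rounds $S_j$ at random, without bias, to an adjacent multiple $\widetilde S_j$ of $B^{-1/2}$, and posts the integer $\sqrt B\,\widetilde S_j$ in signed unary code. The test rejects if $k^{-1/2}\sum_j\widetilde S_j>z_\alpha$, or if the budget runs out.

\begin{theorem}\label{thm:wald}
Assume Conditions~\ref{con:model} and \ref{con:scale}, and $s\log^2d=O(\sqrt{n_k})$. If $q\gg ks^2$ and $B\to\infty$, this one round $B$-bit test has asymptotic level $\alpha$ and attains information $J(q)$, uniformly in $\Sigma$.
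\end{theorem}

\begin{remark}
The extra requirement on $s$ follows from Condition~\ref{con:scale} when $k\ge\log^2d$. Under that requirement, suppose $1\ll B=O(se^{-\sqrt{\log(ks)}})$ and $J(ks^2/\omega)-J(\omega ks^2)\to0$ for some $\omega\to\infty$. Theorems~\ref{thm:lower} and \ref{thm:wald} then give the exact power envelope
\[
\Phi\bigl(h\sqrt{J(ks^2)}-z_\alpha\bigr)+o(1).
\]
The assumption on $J$ excludes few scales. By monotonicity, the differences $J(ks^2/\omega)-J(\omega ks^2)$ sum to at most $K(1+2\log_2\omega)$ over $k=1,2,4,\dots$.
\end{remark}

\subsection{An Interactive Test}\label{sec:inter}

The bias would be much smaller if each machine could evaluate $w^T\beta$ at the thresholded DC estimator of \citet{BFLLZ} and \citet{LLST}. Assembling that estimator takes $d$ numbers from every machine. We instead estimate this one functional of it without bias, by a randomized telescoping sum in the manner of \citet{RG}.

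Each machine now uses all $N=n_k$ of its observations. It computes the LASSO $\widehat\beta$ and, for each $i\le d$, the shortest vector $M_i$ with $\|A^TM_i-e_i\|_\infty\le\vartheta$. Let $V^{(j)}_i$ be the debiased value $\sqrt N\widehat\beta_i+M_i^T(Y-X\widehat\beta)$ on machine $j$, rounded to the nearest multiple of $k^{-1/2}$. For a set $I$ of machines, obtain $\widehat\theta(I)$ by averaging $V^{(j)}$ over $j\in I$ and setting to zero the entries of size at most $C_1\sqrt{\log d/|I|}$, where $C_1$ is a large constant. Put $L=\lfloor\log_2k\rfloor$ and $I_\ell=\{1,\dots,2^\ell\}$. For machine $j$ define
\[
D_0=\widehat\theta(I_0)-\widehat\theta(\{j\}),\qquad D_\ell=\widehat\theta(I_\ell)-\widehat\theta(I_{\ell-1}),\quad1\le\ell\le L.
\]
The protocol has three rounds.
\begin{enumerate}
\item Machine $j$ solves \eqref{eq:prog}. It selects each pair $(i,\ell)$, with $i\le d$ and $0\le\ell\le L$, independently with probability $\pi_{i\ell}=\min\{1,\sqrt{sB}\,2^{-\ell}w_i^2\}$, and posts the selected pairs.
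\item For each posted pair $(i,\ell)$, every machine $j'\in I_\ell$ posts $\sqrt k\,V_i^{(j')}$ modulo $d$. The requesting machine $j$ decodes this as the representative nearest to $\sqrt k\,V_i^{(j)}$, and computes $D_{\ell,i}$.
\item Machine $j$ forms
\begin{equation}\label{eq:Sj2}
F=\sum_{(i,\ell)\text{ selected}}\frac{w_iD_{\ell,i}}{\pi_{i\ell}},\qquad
S_j=\frac{\widehat\theta_v(\{j\})+b^T\bigl(Y-A\widehat\theta(\{j\})\bigr)-F}{\|b\|_2}.
\end{equation}
Rounding and the decision rule are as in Section~\ref{sec:wald}.
\end{enumerate}

\begin{theorem}\label{thm:inter}
Assume Conditions~\ref{con:model} and \ref{con:scale}. If $q\gg s^2\log d$ and $B\gg s\log^2d\,\log^2(2k)$, this $B$-bit test has asymptotic level $\alpha$ and attains information $J(q)$, uniformly in $\Sigma$.
\end{theorem}

\section{Analysis of an Explicit Design}\label{sec:example}

Fix $\gamma>0$ and take a set $P$ of $p$ coordinates other than $v$. Let $\xi$ and the $x_i$, $i\ne v$, be independent standard normal variables, and put
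\begin{equation}\label{eq:design}
x_v=\xi+\gamma p^{-1/2}\sum_{i\in P}x_i.
\end{equation}
The eigenvalue condition holds with $K=2+\gamma^2$, and $J(q)=1+\gamma^2(1-\lfloor q\rfloor/p)_+$. Call a value of the information \emph{optimal} for a class of tests if one test in the class attains it and every test of asymptotic level $\alpha$ in the class has information at most that value.

\begin{corollary}\label{cor:example}
Assume Conditions~\ref{con:model} and \ref{con:scale} with the design \eqref{eq:design}, and $s\log^2d=O(\sqrt{n_k})$.
\begin{enumerate}
\item[(i)] Let $k\to\infty$, $p=\lfloor\sqrt k\,s^2\rfloor$ and $1\ll B\le s^{1-\epsilon}$ for a fixed $\epsilon>0$. The optimal information is $1+\gamma^2$ for full sample tests and $1$ for $B$-bit tests.
\item[(ii)] Let $s^2\log d\ll p\ll ks^2/\log(ks)$. The optimal information for $B$-bit tests is $1$ if $1\ll B\ll s$, and $1+\gamma^2$ if $B\gg s\log^2d\,\log^2(2k)$.
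\item[(iii)] Let $p\gg ks^2$. The optimal information for $B$-bit tests is $1+\gamma^2$ whenever $B\to\infty$.
\end{enumerate}
\end{corollary}

Since $\gamma$ is arbitrary, part (i) shows that no diverging upper bound on $k$ can guarantee oracle efficiency for short messages. Part (ii) locates the budget that restores it.

\begin{remark}
On each subsample, the linear model Wald test of \citet{BFLLZ} uses a vector $b$ with $\|A^Tb-e_v\|_\infty\le\vartheta_1$, where $\vartheta_1\asymp\sqrt{\log d/n_k}$. Its drift under \eqref{eq:alt} is $h$ times the average of $1/\|b\|_2$. Take $a=e_v-\gamma p^{-1/2}\sum_{i\in P}e_i$. Then $\|Aa\|_2=1+o_\PP(1)$ uniformly over subsamples, while $b^TAa\ge1-\vartheta_1(1+\gamma\sqrt p)$. That test therefore has information at most $1$ when $p\ll n_k/\log d$. In the range $ks^2\ll p\ll n_k/\log d$, which is nonempty by Condition~\ref{con:scale}, the statistic \eqref{eq:Sj} improves on it by the factor $1+\gamma^2$ with the same amount of communication.
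\end{remark}

\section{Discussion}\label{sec:disc}

Within the usual scaling of $k$, a DC test can be valid and rate optimal without being efficient. With short messages its power is governed by $J$ near $ks^2$, while a full sample test can use $J$ just above $s^2$. The loss comes from covariates whose association with the tested one is too weak to matter in the full sample, yet strong enough to create a bias that survives averaging.

Several gaps remain. We do not identify the power envelope when $J$ changes appreciably within a constant factor of $ks^2$. The critical budget is located only up to logarithmic factors, and Theorem~\ref{thm:inter} exceeds the scale $s^2$ by a factor $\log d$. We do not know whether one round could replace the three rounds of that theorem when $\Sigma$ is unknown. Finally, the lower bound carries over to any model containing the one in Condition~\ref{con:model}, but we have not extended the tests to unknown noise variance or to generalized linear models.

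\section{Proofs}\label{sec:proofs}

Throughout, $n$ is sufficiently large. We use two standard facts.

\smallskip\noindent\textbf{(F1)} An $N\times m$ matrix of independent standard normal entries has spectral norm at most $\sqrt N+\sqrt m+z$ with probability at least $1-2e^{-z^2/2}$, for every $z\ge0$ \citep[Corollary~5.35]{Ver}.

\smallskip\noindent\textbf{(F2)} Under Condition~\ref{con:model}, let $\|\beta\|_0\le s$ and $N\ge Cs\log d$. The LASSO on $N$ observations, with penalty a large constant times $\sqrt{\log d/N}$, satisfies $\|\widehat\beta-\beta\|_2^2\le Cs\log d/N$ and $\|\widehat\beta-\beta\|_1\le Cs\sqrt{\log d/N}$ with probability $1-O(d^{-2})$ \citep{BRT,RWY}. We always use this penalty. Keeping the $s$ largest entries at most doubles the $\ell_2$ error.

\subsection{Proofs for Section~\ref{sec:lower}}

The proof compares a correlated law with a product law on each rectangle of the protocol. Two party comparisons of this kind appear in \citet{CR} and \citet{HLPS}. Here the comparison for $k$ parties comes from Lemma~\ref{lem:rhc}.

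\begin{proof}[Proof of Theorem~\ref{thm:mimic}]
Put $T=1+3\sqrt{\log(ks)}$. Let $\mu=(\log(ks))^{-1/2}$ in case (a) of Condition~\ref{con:budget}, and $\mu=(q/(ks^2))^{1/4}$ in case (b). In both cases
\begin{equation}\label{eq:mu}
\mu\to0,\qquad\frac{q}{\mu^2ks^2}\to0,\qquad\frac{Be^{8\mu T}}{s}\to0.
\end{equation}

\emph{Step 1: the prior.} Set $\kappa=9K$, $\bar\theta=\sqrt{\kappa/k}\,u$ and $\tau^2=4\kappa R^2/(ks)$. First replace by zero each coordinate of $u$ with $|\bar\theta_i|<\tau^2/\mu$. The divergence between the laws of the full sample before and after this change is at most
\[
\frac K2\cdot\frac k\kappa\cdot\frac{q\tau^4}{\mu^2}=O\Bigl(\frac q{\mu^2ks^2}\Bigr)=o(1).
\]
We may thus assume $|\bar\theta_i|\ge\tau^2/\mu$ on $\supp u$. For $i\in\supp u$, let $p_i=\min\{1,\bar\theta_i^2/\tau^2\}$ and $t_i=\bar\theta_i/p_i$. Independently over these coordinates, let $\theta_i=t_i$ with probability $p_i$ and $\theta_i=0$ otherwise. Set the other coordinates to zero, and put $\Delta=\theta/\sqrt{\kappa n_k}$. Then $\EE\theta=\bar\theta$ and $\EE\Delta=u/\sqrt n$.

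Since $\sum_ip_i\le\|\bar\theta\|_2^2/\tau^2\le s/4$, Chebyshev's inequality gives $\PP(\|\Delta\|_0>s/2)\le4/s$. Conditioning on $\|\Delta\|_0\le s/2$ therefore costs $o(1)$ in total variation, and it suffices to treat the unconditioned prior. Coordinates with $p_i=1$ are deterministic, and we absorb them into $\beta^0$. On the remaining set $Q=\{i\in\supp u:p_i<1\}$,
\begin{equation}\label{eq:spikes}
|t_i|=\tau^2/|\bar\theta_i|\le\mu,\qquad p_it_i^2=\tau^2.
\end{equation}
From now on $\theta$ and $\bar\theta$ are vectors in $\RR^Q$.

\emph{Step 2: reduction to a location model.} We have $|Q|\le q\le n_k$. By (F1), except with probability $2ke^{-n_k/2}=o(1)$, the design $X$ on every machine has $\|W\|_\op\le1$, where $W=X_Q/\sqrt{\kappa n_k}$. A machine that is given $Z\sim N(\theta,I)$ can draw $X$ and $\xi\sim N(0,I_{n_k})$ privately and, when $\|W\|_\op\le1$, set
\[
Y=X\beta^0+WZ+(I-WW^T)^{1/2}\xi.
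\]
Given $X$, this has the regression law with coefficient $\beta^0+\theta/\sqrt{\kappa n_k}$. It thus suffices to consider $B$-bit protocols with inputs $Z^{(j)}\sim N(\theta^{(j)},I)$, $j\le k$, which are independent given their means. We compare three laws. Under $\PP_{\rm fix}$, every $\theta^{(j)}$ equals $\bar\theta$. Under $\PP_{\rm ind}$, the $\theta^{(j)}$ are independent copies of $\theta$. Under $\PP_{\rm sh}$, they all equal one copy of $\theta$. We must show that $\TV(\PP_{\rm fix}^\Pi,\PP_{\rm sh}^\Pi)\to0$.

\emph{Step 3: a fixed mean against independent means.} Let $\theta'$ be an independent copy of $\theta$. By \eqref{eq:spikes}, the product $(\theta_i-\bar\theta_i)(\theta_i'-\bar\theta_i)$ is centered, is bounded by one, and has second moment at most $\tau^4$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
1+\chi^2(\PP_{\rm ind}\,\|\,\PP_{\rm fix})=\prod_{i\in Q}\Bigl(\EE e^{(\theta_i-\bar\theta_i)(\theta'_i-\bar\theta_i)}\Bigr)^k\le e^{kq\tau^4}\to1.
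\]
Hence $\TV(\PP_{\rm fix},\PP_{\rm ind})\to0$, with no constraint on communication.

\emph{Step 4: independent means against a shared mean.} In $\PP_{\rm ind}$ and $\PP_{\rm sh}$, replace each conditional law $N(\theta^{(j)}_i,1)$ by the same law conditioned on $[-T,T]$. This changes either joint law by at most $2kq\,e^{-(T-1)^2/2}=2kq(ks)^{-9/2}=o(1)$ in total variation. We keep the same names for the modified laws. By \eqref{eq:mu} and \eqref{eq:spikes}, Lemma~\ref{lem:rhc} applies with $\eta=C_*\tau^2e^{8\mu T}$, because
\[
\eta kB=O(Be^{8\mu T}/s)\to0.
\]
Fix all public and private randomness. There are then at most $2^{kB}$ possible transcripts. Since each bit depends only on the board and the writer's input, the inputs that produce a transcript $\pi$ form a product set $E_1\times\dots\times E_k$. With $\Gamma_\theta$ as in Lemma~\ref{lem:rhc}, Jensen's inequality and that lemma give
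\[
\PP^\Pi_{\rm sh}(\pi)=\EE\prod_{j=1}^k\Gamma_\theta(E_j)
\ge\exp\Bigl(\sum_{j=1}^k\EE\log\Gamma_\theta(E_j)\Bigr)
\ge\prod_{j=1}^k\bigl(\EE\Gamma_\theta(E_j)\bigr)^{1+\eta}=\PP^\Pi_{\rm ind}(\pi)^{1+\eta}.
\]
Therefore
\[
\KL(\PP^\Pi_{\rm ind}\,\|\,\PP^\Pi_{\rm sh})\le\eta\sum_\pi\PP^\Pi_{\rm ind}(\pi)\log\frac1{\PP^\Pi_{\rm ind}(\pi)}\le\eta kB\log2\to0.
\]
Apply Pinsker's inequality and average over the randomness. None of the bounds depends on $\beta^0$ or on the protocol.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g\in\RR^d$ be the coefficient vector of the regression that attains \eqref{eq:J}. Then $g_v=0$, $\|g\|_0\le q$ and $\|g\|_2^2\le Kg^T\Sigma g\le K\Sigma_{vv}\le K^2$. Apply Theorem~\ref{thm:mimic} with $u=hg$. Every value of $\beta^0+\Delta$ is an $s$-sparse null parameter, so $\EE_{\beta^0+u/\sqrt n}\,\varphi\le\alpha+o(1)$.

Given the full design $X$, the parameters $\beta^0+u/\sqrt n$ and \eqref{eq:alt} define Gaussian laws with identity covariance. Their means are at distance
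\[
h\|X(e_v-g)\|_2/\sqrt n=h\sqrt{J(q)}+o_\PP(1).
\]
Fix $\delta>0$, and let $\alpha(X)$ be the conditional rejection probability under the first law. By the Neyman--Pearson lemma, the conditional power is at most $\Phi\bigl(\Phi^{-1}(\alpha(X))+h\sqrt{J(q)}+\delta\bigr)$, with probability tending to one. This expression is increasing and concave in $\alpha(X)$. Jensen's inequality bounds the power by $\Phi(h\sqrt{J(q)}+\delta-z_\alpha)+o(1)$, and $\delta$ is arbitrary.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

In both proofs, $\beta$ is any $s$-sparse vector with $\beta_v=h/\sqrt n$, where $h\ge0$ is fixed. All estimates are uniform in such $\beta$ and in $\Sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:wald}]
Let $\mathcal F$ be generated by all the designs and all the pilot responses. On a given machine put $\theta=\sqrt N(\beta-\widehat\beta)$, so that $\widehat\eps=A\theta+\eps$ with $\eps\sim N(0,I_N)$ independent of $\mathcal F$. Since $q\le n_k/\log^2d$, the pilot sample has size at least $\rho n_k\ge s\sqrt{n_k}\log d$, and (F2) applies. Also $N/n_k\to1$, and $\theta$ is independent of $A$. Hence there is an event in $\mathcal F$, of probability $1-O(kd^{-2})$, on which every machine satisfies the conclusions of Lemma~\ref{lem:feas} and
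\[
\|\theta\|_0\le2s,\qquad\|\theta\|_2^2\le C\rho^{-1/3}s\log d,\qquad\|A\theta\|_2\le2\sqrt K\|\theta\|_2.
\]
We work on this event and condition on $\mathcal F$. As $|Q|\le K^2/\vartheta^2\le N/\log d$, the matrix $(A\Theta)_Q$ is feasible for \eqref{eq:prog2}. Any feasible $M$ has $c\le\sigma_i\le C$, because $A_i^TM_i\ge1-\vartheta$ and $\|A_i\|_2\le2\sqrt K$. Moreover,
\begin{equation}\label{eq:rem}
\vartheta\|\theta\|_1\le C\rho^{-1/6}\frac{s\log d}{\sqrt{n_k}}\le C\rho^{-1/6}\frac s{\sqrt q}=\frac{C\rho^{5/6}}{\sqrt k}.
\end{equation}
By \eqref{eq:Sj}, the first constraint in \eqref{eq:prog} and the definition of $Q$,
\begin{equation}\label{eq:dec}
\|b\|_2S_j=\sqrt N\beta_v+b^T\eps-(F-w_Q^T\theta_Q)+r_0,\qquad|r_0|\le2\vartheta\|\theta\|_1.
\end{equation}
For $i\in Q$ write $M_i^T\widehat\eps=\theta_i+r_i+M_i^T\eps$, where $r=M^TA\theta-\theta_Q$. The two constraints in \eqref{eq:prog2} give $\|r\|_\infty\le\vartheta\|\theta\|_1=o(1)$ and $\|r\|_2\le C\|\theta\|_2$.

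\emph{Bias of $F$.} Let $\Psi(z)=\EE\psi(z+Z)$ with $Z\sim N(0,1)$. We have $|\psi'|\le1$ and $|\psi(z)-z|\le2t$. The function $\Psi$ is odd, $\Psi'(0)=0$, and $|\Psi'''(z)|=|\EE\psi'(z+Z)(Z^2-1)|\le2$. Thus
\[
|\Psi(z)-z|\le2t,\qquad|\Psi(z)|\le|z|^3.
\]
Now $\EE(F\mid\mathcal F)=\sum_{i\in Q}w_i\sigma_i\Psi((\theta_i+r_i)/\sigma_i)$. Use the first bound where $\theta_i\ne0$ and the second elsewhere. This gives
\begin{align*}
|\EE(F\mid\mathcal F)-w_Q^T\theta_Q|&\le C\|w\|_\infty\bigl(st+\|r\|_\infty\|r\|_2^2\bigr)\\
&\le\frac{Cs}{\sqrt q}\,\rho^{-1/2}\Bigl(1+\frac{s\log^2d}{\sqrt{n_k}}\Bigr)\le\frac{C\rho^{1/2}}{\sqrt k}.
\end{align*}

\emph{Variance of $F$.} The gradient of $F$ in $\eps$ is $\sum_{i\in Q}w_i\psi'(M_i^T\widehat\eps/\sigma_i)M_i$. Where $\theta_i=0$, the argument of $\psi'$ is normal with unit variance and mean at most one in absolute value. The Gaussian Poincar\'e inequality and the bound on $\|M\|_\op$ yield
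\begin{align*}
\Var(F\mid\mathcal F)&\le C\sum_{i\in Q}w_i^2\,\EE\bigl[\psi'(M_i^T\widehat\eps/\sigma_i)^2\mid\mathcal F\bigr]\\
&\le C\Bigl\{\frac sq+\Bigl(\frac1{2\Phi(t)-1}-1\Bigr)^2+\PP(|Z|>t-1)\Bigr\}=o(1).
\end{align*}

\emph{Aggregation.} The machines are independent given $\mathcal F$. On each of them, the last two terms of \eqref{eq:dec} have mean $o(k^{-1/2})$ and variance $o(1)$, and $\|b\|_2\ge c$. Hence
\begin{equation}\label{eq:agg}
\frac1{\sqrt k}\sum_{j=1}^kS_j=h\sqrt{\frac N{n_k}}\,\frac1k\sum_{j=1}^k\frac1{\|b^{(j)}\|_2}+Z+o_\PP(1),\qquad\sum_{j=1}^k|S_j|=O_\PP(k),
\end{equation}
where $Z$ is standard normal. The first term on the right vanishes if $h=0$, and is at least $h\sqrt{J(q)}-o(1)$ by Lemma~\ref{lem:feas}. Given the $S_j$, the rounding errors are independent and centered, with variance at most $1/B$, so they add $o_\PP(1)$. The messages have total length at most $\sum_j(\sqrt B|S_j|+3)=O_\PP(k\sqrt B)$. The budget $kB$ therefore runs out with probability $o(1)$. The claims on level and power follow.
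\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
Now put $\theta=\sqrt{n_k}\,\beta$. By (F2), Lemma~\ref{lem:feas} and Condition~\ref{con:scale}, with probability $1-o(1)$, all machines and coordinates satisfy $\|M_i\|_2\le4\sqrt K$ and
\[
|V_i^{(j)}-\theta_i-M_i^T\eps|\le Cs\log d/\sqrt{n_k}+k^{-1/2}\le2k^{-1/2}.
\]
Given the designs, the terms $M_i^T\eps$ are centered normal variables that are independent across machines. At most $2k$ sets $I$ are used. A union bound shows that, with probability $1-o(1)$, the average over each of them is within $C_1\sqrt{\log d/|I|}$ of $\theta$ in every coordinate. On this event,
\[
\supp\widehat\theta(I)\subseteq\supp\theta,\qquad\|\widehat\theta(I)-\theta\|_\infty\le2C_1\sqrt{\log d/|I|},\qquad\|D_\ell\|_2^2\le Cs2^{-\ell}\log d.
\]
The decoding in the second round is correct, since $\sqrt k\,|V_i^{(j)}-V_i^{(j')}|\le2C_1\sqrt{k\log d}<d/2$.

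Given all the data, the variables $F$ in \eqref{eq:Sj2} are independent across machines. By telescoping, the conditional mean of $F$ is $\overline F=w^T(\widehat\theta(I_L)-\widehat\theta(\{j\}))$. Its conditional variance is at most
\[
\sum_{(i,\ell):\,0<\pi_{i\ell}<1}\frac{w_i^2D_{\ell,i}^2}{\pi_{i\ell}}\le\sum_{\ell=0}^L\frac{2^\ell\|D_\ell\|_2^2}{\sqrt{sB}}\le C(L+1)\sqrt{\frac sB}\,\log d=o(1).
\]
Substituting $Y=A\theta+\eps$ in \eqref{eq:Sj2} gives
\[
\|b\|_2S_j=\theta_v+b^T\eps+(A^Tb-e_v-w)^T\bigl(\theta-\widehat\theta(\{j\})\bigr)+w^T\bigl(\theta-\widehat\theta(I_L)\bigr)-(F-\overline F).
\]
The third term is at most $Cs\log d/\sqrt{n_k}$ in absolute value, and the fourth is at most $Cs\sqrt{\log d/(qk)}$. Both are $o(k^{-1/2})$. Thus \eqref{eq:agg} holds again, with $N=n_k$.

Each selected pair $(i,\ell)$ costs at most $C2^\ell\log d$ bits in the first two rounds. Allowing for an end of list marker, the expected cost of one machine's requests is at most
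\[
C\Bigl(1+\sum_{i,\ell}2^\ell\pi_{i\ell}\Bigr)\log d\le C\bigl(1+K^2(L+1)\sqrt{sB}\bigr)\log d=o(B).
\]
By Markov's inequality, these rounds use $o_\PP(kB)$ bits. The third round and the conclusion are handled as in the previous proof.
\end{proof}

\subsection{Proof for Section~\ref{sec:example}}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
The Neyman--Pearson argument in the proof of Theorem~\ref{thm:lower}, with $g=0$, shows that every test of asymptotic level $\alpha$ has information at most $J(0)=1+\gamma^2$. Since $J\ge1$, Theorem~\ref{thm:wald} attains information $1$ whenever $B\to\infty$. Note also that $J(p)=1$, and that $J(q)\to1+\gamma^2$ if $q\ll p$.

For the full sample claim in (i), apply Theorem~\ref{thm:wald} to a single machine holding all the data, with $q=k^{1/4}s^2$. For the $B$-bit claim, apply Theorem~\ref{thm:lower} with $q=p$. Along the indices where $k\ge\log^3s$, we have $\log(ks)=o(\sqrt k)$, so Condition~\ref{con:budget}(a) holds. Along the others, $\sqrt{\log(ks)}=o(\log s)$, so Condition~\ref{con:budget}(b) holds.

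For (ii), apply Theorem~\ref{thm:lower} with $q=p$ and Theorem~\ref{thm:inter} with $q=(ps^2\log d)^{1/2}$. For (iii), apply Theorem~\ref{thm:wald} with $q=(pks^2)^{1/2}$.
\end{proof}

\appendix
\section{Auxiliary Lemmas}

The first lemma is a reverse hypercontractive inequality in the sense of \citet{Borell} and \citet{MOS}, and its tensorization step is the standard one. The feature we need is that the exponent is proportional to the second moment of a rare spike.

\begin{lemma}\label{lem:rhc}
Let $0<\mu\le1$ and $T\ge2$. Let $\theta\in\RR^m$ have independent coordinates, with $\theta_i=t_i$ with probability $p_i$ and $\theta_i=0$ otherwise, where $|t_i|\le\mu$ and $p_it_i^2\le\tau^2$. Let $\Gamma_\theta$ be the law $N(\theta,I)$ conditioned on $[-T,T]^m$. There is an absolute constant $C_*$ such that, if $\eta=C_*\tau^2e^{8\mu T}\le1$, every measurable set $E$ satisfies
\[
\EE\log\Gamma_\theta(E)\ge(1+\eta)\log\EE\,\Gamma_\theta(E).
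\]
\end{lemma}

\begin{proof}
Write $\Gamma f=\int f\,d\Gamma$, $\overline\Gamma=\EE\Gamma_\theta$ and $r=1/(1+\eta)$. We show that every bounded $f\ge0$ satisfies
\begin{equation}\label{eq:rhc}
\EE\log\Gamma_\theta f\ge\log\|f\|_r,\qquad\text{where }\|f\|_r=(\overline\Gamma f^r)^{1/r}.
\end{equation}
The lemma is the case where $f$ is an indicator.

First let $m=1$ and drop the subscripts. On $[-T,T]$, the log likelihood ratio of $\Gamma_t$ to $\Gamma_0$ is $tz-\log\Gamma_0e^{tz}$. By symmetry and Jensen's inequality,
\[
0\le\log\Gamma_0e^{tz}\le|t|\log\Gamma_0e^{|z|}\le|t|\min\{T,C\}.
\]
The log likelihood ratio is therefore at most $\min\{2\mu T,\ |t|(|z|+C)\}$ in absolute value. Put $\Lambda=e^{2\mu T}$. The densities of $\Gamma_0$ and $\Gamma_t$ with respect to $\overline\Gamma$ lie in $[1/\Lambda,\Lambda]$, and their difference $\zeta$ satisfies
\[
\overline\Gamma\zeta=0,\qquad|\zeta(z)|\le\Lambda|t|(|z|+C).
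\]
The conditioning events have probability at least $1/2$, so $z$ is sub-Gaussian under $\overline\Gamma$ with an absolute constant. Hence $\log\overline\Gamma e^{\lambda\zeta}\le C\lambda^2\Lambda^2t^2$ for all real $\lambda$.

If $f=0$ almost everywhere, there is nothing to prove. Otherwise rescale $f$ so that $g=f^r$ has $\overline\Gamma g=1$, and let $D=\overline\Gamma(g\log g)$. The variational formula for entropy gives $\lambda\overline\Gamma(g\zeta)\le D+C\lambda^2\Lambda^2t^2$ for all $\lambda$, so $(\overline\Gamma(g\zeta))^2\le C_2\Lambda^2t^2D$ for an absolute constant $C_2$. The random variable $a=\Gamma_\theta g$ therefore satisfies
\[
1/\Lambda\le a\le\Lambda,\qquad\EE a=1,\qquad\Var a=p(1-p)(\overline\Gamma(g\zeta))^2\le C_2\Lambda^2\tau^2D.
\]
Apply Jensen's inequality under the probability measure $g\,d\Gamma_\theta/a$, and then use $\log a\ge1-1/a$:
\[
\log\Gamma_\theta g^{1+\eta}\ge\log a+\frac\eta a\,\Gamma_\theta(g\log g)
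\ge(1+\eta)\Bigl(1-\frac1a\Bigr)+\frac\eta a\,\Gamma_\theta(g\log g-g+1).
\]
The function $g\log g-g+1$ is nonnegative and has mean $D$ under $\overline\Gamma$. Also $\EE(1/a-1)=\EE[(a-1)^2/a]\le\Lambda\Var a$. Taking expectations,
\[
\EE\log\Gamma_\theta f\ge\bigl(\eta/\Lambda-2C_2\Lambda^3\tau^2\bigr)D=0
\]
for $C_*=2C_2$. This proves \eqref{eq:rhc} for $m=1$.

For general $m$, write $\theta=(\theta_1,\theta')$, and let $\|\cdot\|_r'$ act on the last $m-1$ coordinates. The induction hypothesis, the reverse Minkowski inequality for $r\le1$, and the case $m=1$ give in turn
\[
\EE\log\Gamma_{\theta'}\Gamma_{\theta_1}f\ge\EE\log\|\Gamma_{\theta_1}f\|'_r\ge\EE\log\Gamma_{\theta_1}\|f\|'_r\ge\log\|f\|_r.\qedhere
\]
\end{proof}

The next lemma connects $J(q)$ with the program \eqref{eq:prog}. It uses a noiseless LASSO, as does \citet{vdG}.

\begin{lemma}\label{lem:pop}
Under Condition~\ref{con:model}, for every $q>0$ there is $a\in\RR^d$ such that $w=\Sigma a-e_v$ satisfies $\|w\|_\infty\le K/\sqrt q$ and $\|w\|_2\le K$, and $a^T\Sigma a\le1/J(q)$.
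\end{lemma}

\begin{proof}
Let $\lambda=K/\sqrt q$, and let $a$ minimize $\frac12a^T\Sigma a-a_v+\lambda\sum_{i\ne v}|a_i|$. The optimality conditions give $w_v=0$, $\|w\|_\infty\le\lambda$, and $w_i=-\lambda\,\mathrm{sign}(a_i)$ whenever $i\ne v$ and $a_i\ne0$. Thus $V=a^T\Sigma a=a_v+a^Tw$ satisfies $0<V\le a_v$. Since $a_v^2\le KV$, we obtain $V\le K$ and $\|w\|_2^2\le\|\Sigma a\|_2^2\le KV\le K^2$. It follows that $a$ has at most $K^2/\lambda^2=q$ nonzero entries besides $a_v$. By \eqref{eq:J}, $V\ge a_v^2J(q)\ge V^2J(q)$.
\end{proof}

\begin{lemma}\label{lem:feas}
Assume Conditions~\ref{con:model} and \ref{con:scale}, $n_k/2\le N\le n_k$ and $q\to\infty$. If $C_0$ is large enough, the following hold with probability $1-O(d^{-2})$.
\begin{enumerate}
\item[(i)] $\max_i\|A_i\|_2\le2\sqrt K$ and $\|A^TA\Theta-I\|_{\max}\le\vartheta$.
\item[(ii)] The program \eqref{eq:prog} is feasible, and its solution satisfies $c\le\|b\|_2^2\le(1+\vartheta)/J(q)$.
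\item[(iii)] $\|(A\Theta)_Q\|_\op\le4\sqrt K$ for every set $Q$ with $|Q|\le N/\log d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\log d=o(N)$, Bernstein's inequality gives, for nonrandom vectors $f$ and $g$,
\[
|f^T(A^TA-\Sigma)g|\le C\bigl(f^T\Sigma f\cdot g^T\Sigma g\cdot\log d/N\bigr)^{1/2}
\]
with probability at least $1-2d^{-4}$. Apply this to the $O(d^2)$ pairs $(e_i,e_i)$, $(e_i,\Theta e_l)$, $(e_i,a)$ and $(a,a)$, with $a$ from Lemma~\ref{lem:pop}. This proves (i). It also shows that $b=Aa$ and $w=\Sigma a-e_v$ are feasible, with $\|Aa\|_2^2\le(1+\vartheta)/J(q)$. Every feasible $b$ has $A_v^Tb\ge1-\vartheta-K/\sqrt q\ge1/2$, so (i) gives the lower bound in (ii).

For (iii), the rows of $\sqrt N(A\Theta)_Q$ are independent $N(0,\Theta_{QQ})$ vectors. Apply (F1) with $z=2\sqrt N$ to each of the at most $e^N$ sets of size $\lfloor N/\log d\rfloor$. The total failure probability is at most $2e^{-N}=O(d^{-2})$.
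\end{proof}

\end{document}
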